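\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Polynomial-Time Approximation for Nonconvex Problems with an L1-Constraint
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An L1-constraint expresses a budget, and such budgets appear throughout control, statistics, and operations research. Mintz and Aswani proved that a nonlinear integer program with $n$ variables and an L1-constraint of fixed radius $\lambda$ is solvable in a number of oracle steps polynomial in $n$. Their proof rests on Gaussian processes and covering numbers. This paper gives a proof of a few lines that uses no lemma and no outside result: it suffices to try every walk of at most $\lfloor\lambda\rfloor$ unit steps from the origin. The exponent of $n$ drops from more than $2\lfloor\lambda\rfloor^2+1$ to $\lfloor\lambda\rfloor+1$ for $\lambda\geq1$, and the improved bound also holds for the original algorithm. We finish by deducing their additive polynomial time approximation scheme (PTAS) for Lipschitz problems, with the same improvement.
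\end{abstract}

\section{Introduction}

A bound on the $\ell_1$-norm can limit the number of switches made by a controller, the size of the coefficients of a regression model, or the use of a resource. The remaining constraints and the objective in these applications are often nonconvex. Mintz and Aswani \cite{mintz2016} showed that the L1-constraint is by itself enough to give polynomial complexity in the dimension, provided its radius is fixed.

This paper reproves their result, for both integer and continuous variables, by an elementary argument. We keep their hypotheses and obtain smaller bounds.

\subsection{Integer Programs with an L1-Constraint}

Classical polynomial-time results for integer programming fix the dimension and assume linear or polynomial data \cite{lenstra1983,deloera2006}. In contrast, the problem
\begin{equation}
\label{eqn:ip}
\min\{f(x)\ |\ g(x)\leq 0,\ \|x\|_1\leq\lambda,\ x\in\mathbb{Z}^n\}
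\end{equation}
has variable dimension and arbitrary functions $f,g$. The main theorem of \cite{mintz2016} (Theorem 2 there) says that an enumeration algorithm solves (\ref{eqn:ip}) in
\begin{equation}
\label{eqn:old}
O\big(n^{((2+\delta)\lfloor\lambda\rfloor)^2/2+1}\big)
\end{equation}
oracle steps, for every $\delta\in(0,1)$.

The proof in \cite{mintz2016} is the only published one we know, and it has two halves. The first counts the integer points of the $\ell_1$-ball, passing from Gaussian mean width to covering numbers by Sudakov's minoration and from covering numbers to lattice points. The second lists these points, using a bijection with multisets and routines for generating multisets and signs. The first half could be shortened by quoting the classical exact count $\sum_j 2^j\binom{n}{j}\binom{\lfloor\lambda\rfloor}{j}$, known as a Delannoy number or the volume of a Lee sphere \cite{golomb1970,schroder2007}, or by a stars-and-bars estimate. Either route still needs a counting formula, an estimate of that formula, and a separate listing procedure.

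Our simplification is to allow a point to be tested more than once. We enumerate walks instead of points, and so a single recursion does the listing while its number of calls, a geometric sum, does the counting. No bijection or binomial coefficient is needed.

The ingredients are standard, and we claim only their use to shorten this proof and sharpen its conclusion. Counting walks is the folklore way to bound a ball in a graph of bounded degree. Counting sums of signed coordinate vectors is the last step of Maurey's empirical method for the $\ell_1$-ball \cite{pisier1981}, which is the closest earlier argument we know. Integer solutions are split into unit steps in, for example, \cite{eisenbrand2017}, and the recursion is a bounded search tree in the sense of \cite{downey1999}.

\subsection{Lipschitz Programs with an L1-Constraint}

Searching a regular grid gives approximation schemes over the simplex \cite{deklerk2006,deklerk2008}. Theorem 4 of \cite{mintz2016} gives an additive PTAS for
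\begin{equation}
\label{eqn:cp}
\min\{f(x)\ |\ g(x)\leq 0,\ \|x\|_1\leq\lambda,\ x\in\mathbb{R}^n\}
\end{equation}
when $f$ and each component of $g$ are $\kappa$-Lipschitz in the $\ell_\infty$-norm. Its complexity at accuracy $\epsilon$ is (\ref{eqn:old}) with $\lambda\kappa/\epsilon$ in place of $\lambda$. We derive this from the integer case, using the same rounding as \cite{mintz2016}.

\subsection{Outline}

Section \ref{section:prelim} fixes notation and the cost model. Section \ref{section:alg} proves the main theorem, first for our recursion and then for the algorithm of \cite{mintz2016}. Section \ref{section:ptas} treats (\ref{eqn:cp}). None of the proofs depends on the remarks.

\section{Preliminaries}
\label{section:prelim}

We write $e_1,\ldots,e_n$ for the coordinate vectors, $\|x\|_p$ for the $\ell_p$-norm, $\lambda\mathcal{B}_p=\{x\in\mathbb{R}^n:\|x\|_p\leq\lambda\}$ for the ball of radius $\lambda\geq0$, and $\lfloor\lambda\rfloor$ for the greatest integer not exceeding $\lambda$. The function $f$ is real-valued, $g$ is vector-valued, and inequalities on $g$ are componentwise.

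As in \cite{mintz2016}, an oracle step is either one evaluation of the pair $f,g$ or one elementary operation on numbers. Each algorithm keeps a best point $x^*$ and its value $f^*$, with $f^*=+\infty$ at the start. To \emph{test} a point $x$ is to evaluate $f,g$ at $x$, and to set $x^*:=x$ and $f^*:=f(x)$ if $g(x)\leq0$ and $f(x)<f^*$. An algorithm therefore solves (\ref{eqn:ip}) if the set of points it tests is $\lambda\mathcal{B}_1\cap\mathbb{Z}^n$. A final value $f^*=+\infty$ reports infeasibility.

\section{Polynomial-Time Solvability by Walks from the Origin}
\label{section:alg}

We first solve (\ref{eqn:ip}) within the bound (\ref{eqn:old}). Since the theorem in \cite{mintz2016} is stated for a particular algorithm, we then show that this algorithm inherits our bound.

\subsection{Recursion for Solving L1-Constrained Integer Programs}

\begin{algorithm}[t]
\caption{Search all short walks from the origin}
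\label{alg:walk}
\begin{algorithmic}
\Procedure{Search}{$x,j$}
\State test $x$
\If{$j>0$}
\ForAll{$d\in\{\pm e_1,\ldots,\pm e_n\}$}
\State \Call{Search}{$x+d,\,j-1$}
\EndFor
\EndIf
\EndProcedure
\State $f^*:=+\infty$
\State \Call{Search}{$0,\lfloor\lambda\rfloor$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $k=\lfloor\lambda\rfloor$. Algorithm \ref{alg:walk} solves (\ref{eqn:ip}) with fewer than $2(2n)^k$ tests and in $O(n(2n)^k)$ oracle steps, where the implied constant is absolute. In particular, it meets the bound (\ref{eqn:old}) for every $\delta\geq0$.
\end{theorem}

\begin{proof}
The tested points are the sums of at most $k$ terms from $\{\pm e_1,\ldots,\pm e_n\}$. Each such sum lies in $\lambda\mathcal{B}_1\cap\mathbb{Z}^n$ by the triangle inequality. Conversely, any $x\in\lambda\mathcal{B}_1\cap\mathbb{Z}^n$ is such a sum: take $|x_i|$ copies of $\mathrm{sign}(x_i)e_i$ for each $i$, which makes $\|x\|_1\leq k$ terms. So the algorithm solves (\ref{eqn:ip}).

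The number of calls is
\begin{equation}
\label{eqn:count}
1+2n+\cdots+(2n)^k<2(2n)^k.
\end{equation}
Each call accounts for $O(n)$ steps, spent on forming its argument, making its one test, and running its loop counter. Finally, (\ref{eqn:old}) follows because $(2n)^k\leq n^{2k}\leq n^{2k^2}$ for $n\geq2$.
\end{proof}

\begin{remark}
All tested points have entries between $-k$ and $k$. Hence for fixed $\lambda$ the algorithm runs in polynomial time whenever $f,g$ can be evaluated in polynomial time. This covers linear and nonconvex quadratic objectives and constraints with rational coefficients, for any number of constraints.
\end{remark}

\begin{remark}
For fixed $k\geq1$, the number $O(n^k)$ of evaluations is optimal among deterministic algorithms. Suppose an algorithm, run on $f\equiv0$ and $g\equiv0$, leaves two points of $\lambda\mathcal{B}_1\cap\mathbb{Z}^n$ unevaluated. One of them is not its output. Lowering $f$ to $-1$ at that point leaves the run unchanged and makes the output wrong. The ball contains $\binom{n}{k}$ binary vectors with $k$ ones, and so at least $\binom{n}{k}-1=\Omega(n^k)$ evaluations are necessary.
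\end{remark}

\begin{remark}
Integer vectors satisfy $\|x\|_1\leq\|x\|_2^2$, so (\ref{eqn:count}) shows that $\lambda\mathcal{B}_2$ has fewer than $2(2n)^{\lfloor\lambda^2\rfloor}$ integer points. For fixed radius, this rules out the exponential growth in $n$ conjectured in \cite[Remark 3]{mintz2016}.
\end{remark}

\subsection{Bounding the Running Time of the Original Algorithm}

Again let $k=\lfloor\lambda\rfloor$. The algorithm of Mintz and Aswani \cite[Algorithm 1]{mintz2016} loops over all integer sequences
\begin{equation}
\label{eqn:seq}
1=u_0\leq u_1\leq\cdots\leq u_n\leq k+1.
\end{equation}
For each sequence it forms the vector $(u_i-u_{i-1})_{i=1}^n$, and it tests every point obtained by choosing signs for the nonzero entries.

\begin{corollary}
\label{cor:orig}
Theorem \ref{thm:main} also holds for the algorithm of Mintz and Aswani.
\end{corollary}

\begin{proof}
A point $x\in\mathbb{Z}^n$ can arise only from its own signs and the sequence $u_i=1+|x_1|+\cdots+|x_i|$. This sequence satisfies (\ref{eqn:seq}) exactly when $\|x\|_1\leq k$. So the algorithm tests the same points as Algorithm \ref{alg:walk}, once each, and hence makes no more tests.

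Every sequence yields at least one test, and each test costs $O(n)$ steps. Indeed, the signs are advanced by a binary counter. The sequences are listed in lexicographic order from $(1,\ldots,1)$, by incrementing the last of $u_1,\ldots,u_n$ that is below $k+1$ and copying its new value to all later entries.
\end{proof}

\section{PTAS for Lipschitz Problems by Rounding toward Zero}
\label{section:ptas}

In this section we assume that $|f(x)-f(y)|$ and every $|g_i(x)-g_i(y)|$ are at most $\kappa\|x-y\|_\infty$. We take $\kappa>0$, since otherwise the functions are constant and it suffices to test the origin. Given $\epsilon>0$, put $h=\epsilon/\kappa$ and consider
\begin{equation}
\label{eqn:grid}
\min\{f(hz)\ |\ g(hz)\leq\epsilon,\ \|z\|_1\leq\lambda/h,\ z\in\mathbb{Z}^n\}.
\end{equation}
This is an instance of (\ref{eqn:ip}). The PTAS in \cite[Algorithm 3]{mintz2016} is the algorithm of Corollary \ref{cor:orig} applied to this instance, with the output scaled by $h$.

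\begin{theorem}
\label{thm:ptas}
Suppose (\ref{eqn:cp}) has a minimizer $y$, and let $k=\lfloor\lambda\kappa/\epsilon\rfloor$. Either algorithm of Sect. \ref{section:alg} finds a minimizer $\hat z$ of (\ref{eqn:grid}) in $O(n(2n)^k)$ oracle steps, and hence in $O(n^{((2+\delta)k)^2/2+1})$ steps for every $\delta\geq0$. The point $\hat x=h\hat z$ satisfies
\begin{equation}
f(\hat x)\leq f(y)+\epsilon,\quad g(\hat x)\leq\epsilon,\quad\|\hat x\|_1\leq\lambda.
\end{equation}
\end{theorem}

\begin{proof}
Round each entry of $y/h$ toward zero to get $z\in\mathbb{Z}^n$. Then $\|z\|_1\leq\lambda/h$ and $\|hz-y\|_\infty\leq h$, so the Lipschitz condition gives $g(hz)\leq\epsilon$ and $f(hz)\leq f(y)+\epsilon$. Thus $z$ is feasible for (\ref{eqn:grid}), and $f(\hat x)\leq f(hz)\leq f(y)+\epsilon$. The other two inequalities are the constraints of (\ref{eqn:grid}). The step count is that of Theorem \ref{thm:main} and Corollary \ref{cor:orig}.
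\end{proof}

\section{Conclusion}

The integer points of an $\ell_1$-ball of integer radius $k$ are the endpoints of walks of at most $k$ steps from the origin, and each step can be taken in $2n$ ways. This observation proves the theorem of Mintz and Aswani without probability, convex geometry, or a formula for the number of lattice points. It also replaces the quadratic exponent by a linear one, both for their integer programming algorithm and for their additive PTAS.

\end{document}
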